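# Redundant Groups Calibrate Quasi-Bayesian Inference in Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quasi-Bayesian credible sets for grouped panels are thought to require a carefully tuned learning rate. This paper shows that tuning is unnecessary when the number of groups is left to the prior. The quasi-posterior then splits the true groups, and the uncertainty in the shares of the pieces supplies the variance that the loss omits. For smooth losses with common curvature within groups, I merge the pieces in each draw and prove a Bernstein–von Mises theorem for the merged parameters. At every learning rate, the limiting covariance dominates the cluster-robust sandwich, so credible intervals asymptotically never undercover. In long panels with score variances bounded below, it equals the sandwich at every learning rate above a finite threshold, for all groups and directions at once. The coverage guarantee also holds for average effects in short panels with common regressors.

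**Keywords:** grouped heterogeneity, quasi-Bayes, learning rate, Bernstein–von Mises theorem

**JEL:** C11, C14, C33, C38

## 1 Introduction

Empirical studies often describe heterogeneous households or firms by a few latent groups (Bonhomme and Manresa, 2015). Inference on the group parameters has to allow for serial correlation and heteroskedasticity that the researcher does not wish to model.

Huang (2023) proposes a quasi-posterior for this purpose. It combines a loss, a mixture prior that may leave the number of groups unknown, and a learning rate $\psi$. Because the loss is not a likelihood, he tunes $\psi$ by bootstrapping the posterior, lowering it until the credible sets cover. He leaves open both a Bernstein–von Mises theorem and a cheaper calibration.

These ingredients interact. When $\psi$ is high, noise looks like heterogeneity, and the quasi-posterior fits more groups than there are. I ask what these redundant groups do to the credible sets.

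They repair them. Merge the nearby fitted groups in each draw, weighting them by their sampled shares. Let $V$ be the sandwich covariance of the oracle estimator that knows the true groups. Let $\Gamma=(\psi H)^{-1}$ be the usual quasi-posterior covariance, where $H$ is the Hessian of the loss. I prove three results.

First, given the sampled partition, the merged parameter is asymptotically normal around the oracle estimator. Its covariance is $V+\Gamma-W$, where $W$ is the covariance of the scaled unit-level estimates within fitted groups. The quasi-posterior forces $W\preceq\Gamma$ in the limit. Coverage is therefore at least nominal, even if $\psi$ is chosen after inspecting the intervals.

Second, I find the limit of $W$, which gives a Bernstein–von Mises theorem. With Gaussian unit-level errors, the limiting covariance is the matrix maximum of $V$ and $\Gamma$.

Third, in long panels the covariance is exactly $V$ on a whole half-line of learning rates. If the true partition is imposed instead, at most one learning rate is exact, and generically none is.

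The argument rests on a closure property of mixtures. A mixture with a wide Gaussian kernel is also a mixture with a narrow one. A posterior that can add groups cheaply therefore cannot leave residuals wider than its kernel.

Section 2 explains this in a location model. Section 3 defines the procedure, Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

### 1.1 Related Literature

Three lines of work are relevant.

First, quasi-posteriors in regular models have covariance $\Gamma$ rather than $V$ (Chernozhukov and Hong, 2003). One remedy is to estimate a learning rate (Syring and Martin, 2019). Recent methods match one chosen functional (Tanaka, 2026), an average over groups (Sugasawa, 2026), or total dispersion in a clustering model (Bhattacharyya and Sang, 2026). These authors note that one scalar need not calibrate all targets. Another remedy inserts an estimated score covariance into the posterior or the loss (Müller, 2013; Frazier et al., 2023). Here all targets are calibrated together, with the original loss and with no variance estimate.

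Second, Cai et al. (2021) show that misspecified mixtures overestimate the number of components. Guha et al. (2021) merge components after sampling, an idea that I borrow. They and Kleijn and van der Vaart (2006) obtain contraction rates under misspecification, while Franssen et al. (2024) prove a Bernstein–von Mises theorem for correctly specified semiparametric mixtures. I know of no earlier proof that a misspecified mixture posterior dominates the sandwich. In deterministic clustering, Rose et al. (1990) found that a cluster splits once its variance exceeds that of the kernel. The variational problem that determines $W$ comes from rate–distortion theory (Berger, 1971; Rose, 1994).

Third, Dirichlet weights on individual observations reproduce robust standard errors (Rubin, 1981; Lyddon et al., 2019; Lewis, 2022). Weights on fitted groups recover only the between-group part of the variance. The new point is that the rest of the quasi-posterior always covers the remainder.

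## 2 Illustrative example

This section is informal. Suppose that $y_{it}=\beta^0+\epsilon_{it}$ for $i\le N$ and $t\le T$, so there is one true group. Let $V$ be the variance of $U_i=\sqrt T(\bar y_i-\beta^0)$. The researcher multiplies a prior on assignments $\gamma_i$, parameters $\beta_g$ and shares $\eta_g$ by

$$\exp\Big[-\psi\sum_{i,t}(y_{it}-\beta_{\gamma_i})^2\Big].\tag{1}$$

I call a nonempty fitted group a *cell*, and put $\Gamma=1/(2\psi)$.

### 2.1 Imposing the true groups

With one cell and a flat prior, the quasi-posterior is $N(\bar y,\Gamma/(NT))$. It undercovers whenever $\Gamma<V$.

### 2.2 Leaving the number of groups free

Take any partition, with cell sizes $n_g$ and cell means $\bar y_g$. The parameters are independent $N(\bar y_g,\Gamma/(n_gT))$, so $\sum_g(n_g/N)\beta_g$ is again $N(\bar y,\Gamma/(NT))$. The shares, however, fluctuate around $n_g/N$. This adds the between-cell variance of the $U_i$. If $W$ is their within-cell variance, then

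$$\sqrt{NT}\Big(\sum_g\eta_g\beta_g-\bar y\Big)\approx N(0,\;V+\Gamma-W).\tag{2}$$

Coverage thus depends on whether $W\le\Gamma$. Let $e^R$ be the ratio of the best quasi-likelihood over all mixtures to the marginal quasi-likelihood. Lemma 1 and the closure property give, for every data set and $0<t<1$, the posterior moment bound

$$\mathbb E_{NT}\exp\Big[tT\psi\sum_i(\bar y_i-\beta_{\gamma_i})^2\Big]\le e^R(1-t)^{-N/2}.\tag{3}$$

Apart from $e^R$, this is the moment generating function of $\chi^2_N/2$. Since $R$ is negligible relative to $N$, it forces $W\le\Gamma+o(1)$. Table 1 shows the effect.

**Table 1: Limiting coverage of 95% intervals with Gaussian $U_i$**

| $V/\Gamma$ | 0.5 | 1 | 2 | 4 | 9 |
|---|---|---|---|---|---|
| True partition imposed | 99.4 | 95.0 | 83.4 | 67.3 | 48.6 |
| Number of groups free | 99.4 | 95.0 | 95.0 | 95.0 | 95.0 |

*Note:* Entries are percentages computed from the limiting distributions. The second row follows from Theorem 2.

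## 3 General methodology

### 3.1 Modeling framework

Unit $i$ has a measurable loss $l_{iT}$ on a fixed Borel set $\mathcal B\subseteq\mathbb R^d$. The prior $\Pi$ is the mixture of finite mixtures (Miller and Harrison, 2018) used by Huang (2023):

$$G\sim p,\qquad \eta\mid G\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha),\qquad \gamma_i\mid\eta\overset{iid}\sim\eta,\qquad \beta_g\overset{iid}\sim\pi.\tag{4}$$

Here $\alpha\ge1$, and $\pi$ is a nondegenerate normal distribution conditioned on $\mathcal B$. I assume $e^{-CG\ln(eG)}\le p(G)\le Ce^{-cG}$ for all $G\ge1$, as holds for geometric and shifted Poisson priors. Throughout, $c$ and $C$ are positive constants. The quasi-posterior is

$$d\Pi_{NT}\propto\exp\Big[-T\psi\sum_il_{iT}(\beta_{\gamma_i})\Big]d\Pi.\tag{5}$$

Write $\mathbb E_{NT}$ for its expectation, $\mathcal C$ for the partition into cells, and $\bar l_g$ for the average loss of the $n_g$ units in cell $g$.

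### 3.2 Implementation details

Any sampler for (5) can be used. Each draw is then processed with a merging radius $\tau$.

**Algorithm 1 (Merging).**

1. Link cells $g$ and $g'$ if $\|\beta_g-\beta_{g'}\|\le\tau$. Call the connected components *blocks*.
2. If the sampler integrates out the shares, draw them proportional to independent $\mathrm{Gamma}(n_g+\alpha,1)$ variables.
3. For each block, report the solution $\zeta$ of
$$\sum_{g\in\text{block}}\eta_g\big[\nabla\bar l_g(\zeta)-\nabla\bar l_g(\beta_g)\big]=0\tag{6}$$
that is nearest to the $\eta$-weighted mean of its $\beta_g$. If this is undefined, report that mean.

For quadratic losses with a common Hessian, $\zeta$ is the weighted mean itself. In general it is a version of the Bregman centroid (Nielsen and Nock, 2009). Its purpose is to center the draws at the oracle estimator even when $T$ is much smaller than $N$.

### 3.3 Learning rate selection

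Under the conditions below, every fixed $\psi>0$ gives asymptotically valid intervals. A slowly increasing choice such as $\psi=\ln N$ gives asymptotically exact ones.

## 4 Asymptotic properties

Limits are taken as $N\to\infty$, and $T$, $\psi$ and $\tau$ may depend on $N$. A sequence is *subpolynomial* if it is $O(N^\delta)$ for every $\delta>0$. Write $\|x\|_A^2=x^\top Ax$, and let $\preceq$ be the positive semidefinite order.

The true groups $I_1,\dots,I_{G^0}$ have sizes $N_k$, with $G^0$ fixed and $N_k/N\to s_k>0$. I first treat the data as a deterministic sequence.

**Assumption 1.** *There are points $\beta_k^0$, positive definite matrices $H_k$ and $\kappa>0$ such that, for large $N$, the balls $B_k=\{\beta:\sqrt T\|\beta-\beta_k^0\|\le N^\kappa\}$ lie in $\mathcal B$ and the following hold.*

*A. (Identification). Each loss has a minimizer $\hat\beta_i$, and $l_{iT}(\beta)-l_{iT}(\hat\beta_i)\ge c\|\beta-\hat\beta_i\|^2$ on $\mathcal B$.*

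*B. (Unit-level errors). Put $U_i=\sqrt T(\hat\beta_i-\beta_k^0)$ for $i\in I_k$. Then $\max_i\|U_i\|$ is subpolynomial. The empirical distribution $\hat P_k$ of $(U_i)_{i\in I_k}$ converges, weakly and in second moments, to a distribution $P_k$ with positive definite covariance $V_k$.*

*C. (Smoothness). For $i\in I_k$, the loss is infinitely differentiable on $B_k$. Uniformly over $i\in I_k$ and $B_k$, $\nabla^2l_{iT}\to H_k$, and the derivatives of each fixed higher order are subpolynomial.*

*D. (Separation). $2N^\kappa/\sqrt T\le\tau$, and $\|\beta_k^0-\beta_l^0\|>2\tau$ for $k\ne l$.*

*E. (Rates). $\psi$ is bounded away from zero, and $\psi$ and $\ln T$ are subpolynomial.*

No relation between $V_k$ and $H_k$ is assumed. The substantive restriction in 1.C is that units in the same group share a limiting Hessian.

Let $\tilde\beta_k$ be the oracle estimator, which minimizes $\sum_{i\in I_k}l_{iT}$. Let $\zeta_k$ be the output of Algorithm 1 for the block whose units are $I_k$, defined arbitrarily if there is no such block. Put

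$$\xi=\big(\sqrt{N_kT}(\zeta_k-\tilde\beta_k)\big)_{k\le G^0},\qquad W_k(\mathcal C)=\frac1{N_k}\sum_{i\in I_k}(U_i-\bar U_{\gamma_i})(U_i-\bar U_{\gamma_i})^\top,$$

where $\bar U_g$ is the mean of the $U_i$ in cell $g$. If $\psi\to\psi_\infty\in(0,\infty]$, put $\Gamma_k=(\psi_\infty H_k)^{-1}$, which is zero when $\psi_\infty=\infty$.

**Theorem 1 (Sandwich dominance).** *Let Assumption 1 hold and $\psi\to\psi_\infty\in(0,\infty]$. With quasi-posterior probability tending to one, the blocks are the true groups. Moreover, there are sets $\mathcal G_N$ of refinements of the true partition, with $\Pi_{NT}(\mathcal C\in\mathcal G_N)\to1$, such that uniformly over $\mathcal C\in\mathcal G_N$,*

$$0\preceq W_k(\mathcal C)\preceq\Gamma_k+o(1)I\tag{7}$$

*and, in bounded Lipschitz distance,*

$$d_{BL}\Big(\Pi_{NT}(\xi\in\cdot\mid\mathcal C),\ \bigotimes_kN\big(0,V_k+\Gamma_k-W_k(\mathcal C)\big)\Big)\to0.\tag{8}$$

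The conditional covariance thus lies asymptotically between $V_k$ and $V_k+\Gamma_k$. If $V_k\not\preceq\Gamma_k$, then (7) excludes the true partition. It is the number of blocks, rather than the number of cells, that estimates $G^0$.

The sampled shares are essential. If $\eta_g$ is replaced by $n_g/N$ in (6), the same proof gives the uncorrected limit $\bigotimes_kN(0,\Gamma_k)$.

To identify the limit of $W_k$, take a distribution $P$ with finite second moments and a positive definite $\Lambda$. Define

$$m_{Q,\Lambda}(u)=\int e^{-\|u-b\|_\Lambda^2/2}Q(db),\qquad \Phi(P,\Lambda)=\sup_Q\int\ln m_{Q,\Lambda}\,dP,\tag{9}$$

where $Q$ ranges over probability measures on $\mathbb R^d$. If $P$ is not singular with respect to Lebesgue measure, there is a unique maximizer $Q^*$ (Lemma 4). Its residual second moment is

$$D(P,\Lambda)=\iint(u-b)(u-b)^\top\frac{e^{-\|u-b\|_\Lambda^2/2}}{m_{Q^*,\Lambda}(u)}\,Q^*(db)\,P(du).\tag{10}$$

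**Theorem 2 (Bernstein–von Mises).** *In the setting of Theorem 1, suppose that $\psi_\infty=\infty$ or that no $P_k$ is singular. Then the quasi-posterior of $\xi$ converges weakly to $\bigotimes_kN(0,\Sigma_k)$. If $\psi_\infty=\infty$, then $\Sigma_k=V_k$. Otherwise,*

$$\Sigma_k=V_k+\Gamma_k-D(P_k,\Gamma_k^{-1})\succeq V_k,$$

*with the following special cases.*

*(a) If $P_k$ is the convolution of $N(0,\Gamma_k)$ with some distribution, then $\Sigma_k=V_k$.*

*(b) If $P_k=N(0,V_k)$, choose coordinates in which $\Gamma_k=I$ and $V_k=\mathrm{diag}(v_j)$. In these coordinates, $\Sigma_k=\mathrm{diag}(\max\{v_j,1\})$.*

If the condition in (a) holds at one learning rate, it holds at all higher ones. This is the source of the half-line of exact learning rates.

Now let the data be random. Say that Assumption 1 holds *in probability* if every subsequence has a further subsequence along which it holds almost surely, with the same nonrandom $I_k,\beta_k^0,H_k,P_k$. The learning rate may depend on the data.

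**Theorem 3 (Coverage).** *Let Assumption 1 hold in probability, and suppose that*

$$\big(\sqrt{N_kT}(\tilde\beta_k-\beta_k^0)\big)_k\xrightarrow{d}\bigotimes_kN(0,V_k).\tag{11}$$

*Fix vectors $\lambda_k$, not all zero, and $q\in(0,1)$. Let $\mathrm{CI}$ be the equal-tailed quasi-posterior interval of level $1-q$ for $\sum_k\lambda_k^\top\zeta_k$. Then*

$$\liminf_{N\to\infty}\mathbb P\Big(\sum_k\lambda_k^\top\beta_k^0\in\mathrm{CI}\Big)\ge1-q.$$

*The coverage converges to $1-q$ if $\psi\to\infty$ in probability. It also does so if $\psi\ge\psi_*$ for a constant $\psi_*$ such that each $P_k$ is a convolution with $N(0,(\psi_*H_k)^{-1})$.*

The next two subsections verify these conditions. In both, $\psi$ is any measurable choice from $[\underline\psi,\bar\psi_N]$, where $\underline\psi>0$ is fixed and $\bar\psi_N$ is deterministic and subpolynomial.

### 4.1 M-estimation

Let $l_{iT}(\beta)=T^{-1}\sum_th(w_{it};\beta)$. To allow unit-specific variances and dynamics, give each unit an unobserved type $\vartheta_i$. Write $\mathbb E_i$ for expectation given $\vartheta_i$.

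**Assumption 2.** *The following hold, with bounds that do not depend on the type.*

*A. $\mathcal B$ is compact and convex, and the $\beta_k^0$ are distinct interior points. For some $a>0$, $N^a\le T\le N^{1/a}$.*

*B. The pairs $(\vartheta_i,(w_{it})_{t\ge1})$ are independent, with a distribution that depends only on the group. Given $\vartheta_i$, the series is stationary and geometrically strong mixing.*

*C. $h(w;\cdot)$ is infinitely differentiable near $\mathcal B$, and $\mathbb E_i\sup_{\beta\in\mathcal B}\|\nabla^jh(w_{it};\beta)\|^r\le C_{jr}$ for all $j\ge0$ and $r\ge1$.*

*D. For $i\in I_k$ and $\delta>0$, $\inf_{\|\beta-\beta_k^0\|\ge\delta}\mathbb E_i[h(w_{it};\beta)-h(w_{it};\beta_k^0)]\ge\chi(\delta)>0$.*

*E. For $i\in I_k$, $\mathbb E_i\nabla^2h(w_{it};\beta_k^0)=H_k$ is positive definite. So is $\Omega_i$, the long-run covariance of $\nabla h(w_{it};\beta_k^0)$ given $\vartheta_i$.*

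Compared with Huang (2023), I require more smoothness, more moments and a common Hessian. In exchange, $T$ may be an arbitrarily small power of $N$.

**Theorem 4.** *Under Assumption 2, with $\tau=T^{-1/4}$, the conditions of Theorem 3 hold with $V_k=H_k^{-1}\mathbb E[\Omega_i]H_k^{-1}$ for $i\in I_k$. Coverage is asymptotically exact if $\psi\ge\psi_*$, where $\psi_*$ is any constant such that $\psi_*\Omega_i\succeq H_k$ almost surely for all $k$ and $i\in I_k$.*

For comparison, imposing the true partition gives covariance $\Gamma_k$. One learning rate then calibrates all groups only if all the matrices $H_kV_k$ are the same multiple of the identity.

### 4.2 Average effects in short panels

Fix $T$ and let $y_{it}=x_t^\top\beta_i+\epsilon_{it}$. The regressors are nonrandom and common to all units, like aggregate unemployment in Huang's application. The $\beta_i$ need not be grouped. Use least squares, $\mathcal B=\mathbb R^d$ and $\tau=\infty$. There is then one block, and $\zeta$ is the share-weighted mean of all cell parameters.

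**Theorem 5.** *Suppose that $\sum_tx_tx_t^\top$ is invertible and that the vectors $(\beta_i,\epsilon_{i1},\dots,\epsilon_{iT})$ are i.i.d. with all moments finite. Suppose also that $\mathbb E\epsilon_{it}=0$ and that $\mathrm{Var}(\hat\beta_i)$ is positive definite. Then the conditions of Theorem 3 hold with $G^0=1$ and $\beta_1^0=\mathbb E\beta_i$.*

Credible intervals for the average effect are therefore valid at every learning rate, although the units cannot in general be classified consistently.

## 5 Discussion

A prior on the number of groups corrects the variance of a quasi-posterior. Below the threshold learning rate the intervals may be conservative. Above it, the redundant groups make up exactly the missing variance.

The results have limits. They concern the exact quasi-posterior and say nothing about the mixing of a sampler or finite-sample accuracy. The group-level results require separated groups, so they do not address bias from persistent misclassification. The proof also uses smoothness and a common Hessian within groups. Quantile losses and unit-specific curvature remain open.

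## A Proofs

### A.1 List of lemmas

For $i\in I_k$, use the local coordinate $b=\sqrt T(\beta-\beta_k^0)$, and let $b_i$ be the coordinate of $\beta_{\gamma_i}$. Put

$$\ell_i(b)=T[l_{iT}(\beta)-l_{iT}(\hat\beta_i)],\qquad f_i(\beta)=e^{-\psi\ell_i(b)}.$$

By Assumption 1, there is $\varepsilon=\varepsilon_N\to0$ such that, for $\|b\|\le N^\kappa$,

$$(1-\varepsilon)H_k\preceq\nabla^2\ell_i(b)\preceq(1+\varepsilon)H_k,\qquad \big|2\ell_i(b)-\|b-U_i\|_{H_k}^2\big|\le\varepsilon\|b-U_i\|_{H_k}^2.\tag{12}$$

Write $Qf=\int f\,dQ$ and $Q_\theta=\sum_g\eta_g\delta_{\beta_g}$. With the supremum taken over probability measures on $\mathcal B$, define

$$R=\ln\sup_Q\prod_iQf_i-\ln\int\prod_iQ_\theta f_i\,d\Pi.$$

Finally, let $E(r)=\{\max_i\|b_i\|\le r\}$ and $\widetilde W_k=N_k^{-1}\sum_{i\in I_k}(U_i-b_i)(U_i-b_i)^\top$.

**Lemma 1 (Change of kernel).** *For nonnegative measurable functions $\tilde f_i$,*

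$$\mathbb E_{NT}\prod_i\frac{\tilde f_i(\beta_{\gamma_i})}{f_i(\beta_{\gamma_i})}\le e^R\,\frac{\sup_Q\prod_iQ\tilde f_i}{\sup_Q\prod_iQf_i}.$$

*Also, $\Pi_{NT}(G>x)\le e^R\,\Pi(G>x)$ for every $x$.*

**Lemma 2 (Prior mass).** *Under Assumption 1, $R$ is subpolynomial.*

**Lemma 3 (Localization).** *Under Assumption 1, there is a subpolynomial $\rho\ge1+\max_i\|U_i\|$ such that $\Pi_{NT}(\{G\le\rho\}\cap E(\rho-1))\to1$.*

**Lemma 4 (Variational problem).** *Let $P$ have finite second moments.*

*(i) For positive definite $\Lambda'\preceq\Lambda$,*

$$0\le\Phi(P,\Lambda')-\Phi(P,\Lambda)\le\tfrac12\ln(\det\Lambda/\det\Lambda').$$

*(ii) $\Phi$ is jointly continuous when $P$ converges weakly and in second moments.*

*(iii) If $P$ is not singular, the maximizer in (9) exists and is unique, and $\Phi(P,\cdot)$ is differentiable with gradient $-D(P,\cdot)/2$.*

**Lemma 5 (Residual covariance).** *Under Assumption 1, for every $\delta>0$,*

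$$\Pi_{NT}\big(\widetilde W_k\preceq(1+\delta)(\psi H_k)^{-1}\big)\to1.$$

*If $\psi\to\psi_\infty<\infty$ and $P_k$ is not singular, then $\widetilde W_k\to D(P_k,\psi_\infty H_k)$ in quasi-posterior probability.*

**Remark 1.** Lemma 2 uses the moment matching of Ghosal and van der Vaart (2001). Lemma 4 uses standard arguments for mixture likelihoods (Lindsay, 1983). The shift argument in the next proof follows Castillo and Rousseau (2015). The Gaussian calculation in Theorem 2(b) is reverse water-filling (Berger, 1971).

### A.2 Proofs of general results

*Proof. (of Theorem 1)*

**Good partitions.** On $E(\rho)$, every unit of $I_k$ has its parameter in $B_k$. By Assumption 1.D, each ball has diameter at most $\tau$, and different balls are more than $\tau$ apart. Hence every cell lies in one group, and the blocks are the true groups. Write $b_g$ for the coordinate of a cell $g\subseteq I_k$, and put $p_g=n_g/N_k$. Then

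$$\widetilde W_k=W_k(\mathcal C)+\sum_{g\subseteq I_k}p_g(b_g-\bar U_g)(b_g-\bar U_g)^\top.\tag{13}$$

Let $\mathcal G_N$ consist of the refinements of the true partition that have at most $\rho$ cells and satisfy

$$W_k(\mathcal C)\preceq\Gamma_k+\delta_NI\ \text{ for all }k,\qquad \Pi_{NT}(E(\rho-1)\mid\mathcal C)\ge1-\delta_N.$$

If $\delta_N\to0$ slowly enough, Lemmas 3 and 5, (13) and Markov's inequality give $\Pi_{NT}(\mathcal C\in\mathcal G_N)\to1$. This proves (7).

For (8), it suffices to consider an arbitrary sequence $\mathcal C\in\mathcal G_N$ and a subsequence along which each $W_k(\mathcal C)$ converges, say to $W_k$. All probabilities below are conditional on $\mathcal C$. The vector $\mathbf b=(b_g)$ has a density $\varphi$ proportional to its prior density times $\exp[-\psi\sum_i\ell_i(b_i)]$.

**Cell centers.** Put

$$\Delta=\frac1N\sum_k\sum_{g\subseteq I_k}n_g\|b_g-\bar U_g\|_{H_k}^2,\qquad w=\frac1N\sum_kN_k\operatorname{tr}(H_kW_k(\mathcal C))=O(1).$$

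On $E(\rho)$, (12) and (13) place $\sum_i\ell_i(b_i)$ between the values $(1\pm\varepsilon)N(w+\Delta)/2$. The event $\{\max_g\|b_g-\bar U_g\|\le1/N\}$ lies in $E(\rho)$, and $\Delta=o(1)$ on it. Its prior probability is at least $[c(N\sqrt T)^{-d}e^{-C\rho^2}]^\rho=e^{-o(N)}$. Restricting the normalizing integral to this event gives, for every $\delta>0$,

$$\Pi_{NT}(E(\rho),\ \Delta>\delta\mid\mathcal C)\le\exp[-\psi N(\delta/2-o(1))+o(N)]\to0.\tag{14}$$

**Linearization.** Let $\tilde b_k$ be the coordinate of $\tilde\beta_k$. We have $\sum_{I_k}\ell_i(0)=O(N)$, while $\sum_{I_k}\ell_i(b)\ge c\sum_{I_k}\|b-U_i\|^2$. So $\tilde b_k$ exists, is bounded, and satisfies $\sum_{I_k}\nabla\ell_i(\tilde b_k)=0$.

Let $\bar\ell_g$ be the cell average of the $\ell_i$, and let $\omega_g$ be the shares normalized within the block. Put

$$a_g=\nabla\bar\ell_g(b_g)-\nabla\bar\ell_g(\tilde b_k).$$

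On $E(\rho)$, $\max_g\|a_g\|=O(\rho)$. In local coordinates, (6) is the first-order condition of

$$z\mapsto\sum_{g\subseteq I_k}\omega_g\big[\bar\ell_g(z)-z^\top\nabla\bar\ell_g(b_g)\big].$$

The Hessian of this function obeys (12) on $\|z\|\le N^\kappa$, and its gradient at $\tilde b_k$ is $-\sum_g\omega_ga_g$. It therefore has exactly one stationary point in that ball, and this point has norm $O(\rho)$. It is the root that Algorithm 1 selects. Integrating the Hessian along the segment from $\tilde b_k$ gives, uniformly on $E(\rho)$,

$$\xi_k=(H_k+o(1))^{-1}(S_k+J_k),\tag{15}$$

where

$$S_k=\frac1{\sqrt{N_k}}\sum_{i\in I_k}\nabla\ell_i(b_i),\qquad J_k=\sqrt{N_k}\sum_{g\subseteq I_k}(\omega_g-p_g)a_g.$$

**The score term.** Fix vectors $t_k$. Let $\mathbf h$ shift every $b_g$ with $g\subseteq I_k$ by $t_k/\sqrt{\psi N_k}$. On $E(\rho)$, the log prior density changes by $O(\rho^2/\sqrt N)$. By Taylor's theorem and (12), uniformly on $E(\rho)$,

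$$\ln\frac{\varphi(\mathbf b+\mathbf h)}{\varphi(\mathbf b)}=-\sum_k\Big(\sqrt\psi\,t_k^\top S_k+\tfrac12t_k^\top H_kt_k\Big)+o(1).$$

The integral of $\varphi(\mathbf b+\mathbf h)$ over $E(\rho)$ lies between the probability of $E(\rho-1)$ and one. Hence

$$\mathbb E_{NT}\Big[\mathbf 1_{E(\rho)}e^{-\sqrt\psi\sum_kt_k^\top S_k}\,\Big|\,\mathcal C\Big]\to e^{\sum_kt_k^\top H_kt_k/2}.$$

The continuity theorem for Laplace transforms gives $(\sqrt\psi S_k)_k\xrightarrow{d}\bigotimes_kN(0,H_k)$. Thus $(S_k)_k\xrightarrow{d}\bigotimes_kN(0,H_k\Gamma_kH_k)$, including when $\psi_\infty=\infty$.

**The share term.** Condition also on any sequence $\mathbf b\in E(\rho)$ with $\Delta\to0$. The vectors $(\omega_g)_{g\subseteq I_k}$ are independent across $k$ and Dirichlet with parameters $n_g+\alpha$, whatever the value of $G$. Represent them by independent standard exponentials $e_i$ and $\mathrm{Gamma}(\alpha,1)$ variables $e'_g$. With all sums taken within $I_k$ and $\bar a=\sum_gp_ga_g$,

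$$J_k=\sqrt{N_k}\,\frac{\sum_i(e_i-1)(a_{\gamma_i}-\bar a)+\sum_ge'_g(a_g-\bar a)}{\sum_ie_i+\sum_ge'_g}.$$

The denominator is $N_k(1+o_p(1))$, and the second sum in the numerator is $O_p(\rho^2)$. Since $\max_g\|a_g\|=O(\rho)$, the first sum divided by $\sqrt{N_k}$ satisfies Lindeberg's condition.

By (12), $a_g=(H_k+O(\varepsilon))(b_g-\tilde b_k)$. Since $\Delta\to0$ and $\sum_gp_g\|\bar U_g\|^2=O(1)$, we get $\sum_gp_g\|a_g-H_k(\bar U_g-\tilde b_k)\|^2\to0$. The between-cell covariance of the $U_i$ tends to $V_k-W_k$. Therefore

$$(J_k)_k\xrightarrow{d}\bigotimes_kN\big(0,H_k(V_k-W_k)H_k\big).$$

**Conclusion.** The last limit does not depend on the sequence $\mathbf b$, and the $S_k$ are functions of $\mathbf b$. By (14), $S$ and $J$ converge jointly to independent limits. Now (15) gives (8). ∎

*Proof. (of Theorem 2)* If $\psi_\infty=\infty$, then (7) gives $W_k(\mathcal C)\to0$. Otherwise, Lemma 5, (13) and (14) give $W_k(\mathcal C)\to D(P_k,\Gamma_k^{-1})$ in quasi-posterior probability. The normal limit follows from (8), and $\Sigma_k\succeq V_k$ follows from (7).

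For (a), let $P_k=N(0,\Gamma_k)*Q_0$. Nonnegativity of the Kullback–Leibler divergence shows that $Q^*=Q_0$. Under the joint distribution in (10), $u-b\sim N(0,\Gamma_k)$. Hence $D=\Gamma_k$.

For (b), work in the stated coordinates and take $Q_0=N(0,\mathrm{diag}((v_j-1)_+))$. Integrating one coordinate at a time gives, for every $b$,

$$\int\frac{e^{-\|u-b\|^2/2}}{m_{Q_0,I}(u)}P_k(du)=\prod_{j:v_j<1}e^{-(1-v_j)b_j^2/2}\le1.$$

By Jensen's inequality, $\int\ln(m_{Q,I}/m_{Q_0,I})\,dP_k\le0$ for all $Q$, so $Q^*=Q_0$. Under (10), the coordinates of $u-b$ are independent and centered, with variances $\min\{v_j,1\}$. Finally, $v_j+1-\min\{v_j,1\}=\max\{v_j,1\}$. ∎

*Proof. (of Theorem 3)* First fix a data sequence that satisfies Assumption 1, and a subsequence along which $\psi$ converges in $(0,\infty]$. Put

$$X=\sqrt{NT}\sum_k\lambda_k^\top(\zeta_k-\tilde\beta_k),\qquad \sigma^2=\sum_k\lambda_k^\top V_k\lambda_k/s_k,$$

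and let $z$ be the standard normal quantile of order $1-q/2$. By Theorem 1, uniformly over $\mathcal G_N$, the conditional distribution of $X$ approaches a centered normal whose variance is bounded and at least $\sigma^2-o(1)$. For $0<x<z\sigma$, both $\Pi_{NT}(X>x)$ and $\Pi_{NT}(X<-x)$ therefore eventually exceed $q/2$. So CI contains the interval

$$\sum_k\lambda_k^\top\tilde\beta_k\pm\frac{z\sigma-o(1)}{\sqrt{NT}}.$$

By the subsequence criterion, the same holds for random data with $o_p(1)$ in place of $o(1)$. Now apply (11).

In the two exact cases, Theorem 2 gives $\Sigma_k=V_k$ at every subsequential limit of $\psi$. The two quantiles of $X$ then converge in probability to $\pm z\sigma$, and (11) gives coverage $1-q$. ∎

### A.3 Proofs for M-estimation and short panels

*Proof. (of Theorem 4)* I use two facts about centered, stationary, geometrically strong mixing sequences with all moments finite. Their partial sums have $r$th absolute moment at most $CT^{r/2}$, where $C$ depends only on $r$ and the mixing and moment bounds (Shao and Yu, 1996, Theorem 4.1). They also obey the central limit theorem with the long-run covariance (Ibragimov, 1962).

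For $r>d$, Sobolev's inequality gives $\sup_{\mathcal B}|F|^r\le C\int_{\mathcal B}(|F|^r+\|\nabla F\|^r)$. With the moment bound, this shows that for each $j$ the variables

$$\sqrt T\sup_{\mathcal B}\|\nabla^j(l_{iT}-\mathbb E_il_{iT})\|$$

have bounded moments of every order. By Markov's inequality and the Borel–Cantelli lemma, their maximum over $i$ is almost surely subpolynomial. Since $T\ge N^a$, each derivative of $l_{iT}-\mathbb E_il_{iT}$ tends to zero uniformly in $i$ and $\beta$. The derivatives of $\mathbb E_il_{iT}$ of each order are uniformly bounded. Assumptions 1.C–1.E follow, with any $\kappa<a/4$.

For $i\in I_k$ and large $N$, we have $\nabla^2l_{iT}\succeq H_k/2$ on a fixed ball around $\beta_k^0$. Outside the concentric ball of half the radius, $l_{iT}-l_{iT}(\beta_k^0)$ exceeds a positive constant, by 2.D. As $\mathcal B$ is bounded, Assumption 1.A follows.

Put $Y_i=-H_k^{-1}\sqrt T\nabla l_{iT}(\beta_k^0)$, which is centered by 2.D. Strong convexity gives $\|U_i\|\le C\|Y_i\|$, so $\max_i\|U_i\|$ is subpolynomial. The first-order condition then gives $U_i=(I+o(1))Y_i$ uniformly in $i$.

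Within $I_k$, the $Y_i$ are i.i.d. with bounded moments. Applying the central limit theorem given the type, their distribution tends to the mixture

$$P_k=\mathbb E\,N(0,H_k^{-1}\Omega_iH_k^{-1}),$$

and their covariance tends to $V_k$. Chebyshev's inequality, applied to bounded continuous functions and to second moments, gives 1.B in probability.

The oracle first-order condition gives $\sqrt{N_k}\,\tilde b_k=(I+o_p(1))N_k^{-1/2}\sum_{I_k}Y_i$, so Lyapunov's theorem yields (11). Finally, if $\psi_*\Omega_i\succeq H_k$, then $H_k^{-1}\Omega_iH_k^{-1}\succeq(\psi_*H_k)^{-1}$. Thus $P_k$ has the convolution form required in Theorem 3. ∎

*Proof. (of Theorem 5)* Up to a constant, $l_{iT}(\beta)=\frac12\|\beta-\hat\beta_i\|_H^2$, with $H=2T^{-1}\sum_tx_tx_t^\top$. So 1.A and 1.C–1.E hold. The $\hat\beta_i$ are i.i.d. with mean $\mathbb E\beta_i$ and all moments finite, which gives 1.B. The oracle estimator is their average, which gives (11). ∎

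### A.4 Proofs of technical lemmas

#### A.4.1 Proof of Lemma 1

Summing over the assignments shows that the expectation equals

$$\frac{\int\prod_iQ_\theta\tilde f_i\,d\Pi}{\int\prod_iQ_\theta f_i\,d\Pi}.$$

Bound the numerator by $\sup_Q\prod_iQ\tilde f_i$ and use the definition of $R$. For the second claim, the density of the quasi-posterior of $(G,\eta,\beta)$ with respect to the prior is at most $e^R$. ∎

#### A.4.2 Proof of Lemma 2

Fix an integer $j\ge1$ and a probability measure $Q$. All bounds below are uniform in $Q$.

**Truncation.** Put $u=1+\max_i\|U_i\|$ and $r=C_0(u+\ln N)$. Let $A_k\subset B_k$ be the ball with center $\beta_k^0$ and local radius $r$. For $i\in I_k$, (12) gives $f_i(\beta_k^0)\ge e^{-C\psi u^2}$, and 1.A gives $f_i\le e^{-c\psi(r-u)^2}$ outside $A_k$. For large $C_0$, it follows that $f_i\le f_i(\beta_k^0)/N$ outside $A_k$. Hence

$$Qf_i\le\int_{A_k}f_i\,d\nu,\qquad \nu=Q|_{\cup_kA_k}+N^{-1}\sum_k\delta_{\beta_k^0}.$$

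**Moment matching.** In local coordinates, cut each $A_k$ by a grid of mesh $N^{-1/j}$. By Carathéodory's theorem, the restriction of $\nu$ to each piece can be replaced by a measure on its closure with boundedly many atoms and the same moments of orders $0,\dots,j$.

The derivatives of $\psi\ell_i$ of orders $1,\dots,j+1$ are uniformly subpolynomial on $\|b\|\le r+1$. So $f_i$ varies by a factor $1+o(1)$ on each piece of $A_k$, and its derivatives of order $j+1$ are at most $N^{o(1)}f_i$. Its Taylor polynomial of degree $j$ therefore has error at most $N^{-1-1/j+o(1)}\le1/N$ times its minimum on the piece.

We obtain a measure $\nu'=\sum_{g\le K}w_g\delta_{\beta'_g}$ with $K\le N^{d/j+o(1)}$ and total mass at most $1+G^0/N$, such that

$$\int_{A_k}f_i\,d\nu'\ge(1-2/N)\,Qf_i\qquad(i\in I_k).$$

**Prior probability.** Let $\bar w$ be the normalized weights. Consider the event

$$G=K,\qquad \eta_g\ge(1-1/N)\bar w_g,\qquad \sqrt T\|\beta_g-\beta'_g\|\le N^{-2}\quad(g\le K).$$

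On it, $Q_\theta f_i\ge(1-C/N)Qf_i$ for all $i$, so $\prod_iQ_\theta f_i\ge c\prod_iQf_i$.

Substitute $\eta=(1-1/N)\bar w+x/N$, with $x$ in the simplex. Since $\alpha\ge1$, this shows that the condition on $\eta$ has probability at least $N^{-\alpha K}$. The whole event has prior probability at least

$$p(K)\,N^{-\alpha K}\big[c(N^2\sqrt T)^{-d}e^{-Cr^2}\big]^K.$$

Taking the supremum over $Q$ gives $R\le N^{d/j+o(1)}$. Since $j$ is arbitrary, $R$ is subpolynomial. ∎

#### A.4.3 Proof of Lemma 3

By Lemma 1, $G\le C(R+\ln N)$ with quasi-posterior probability tending to one.

Next fix a unit $j$ and take $\tilde f_i=(1-1/N)f_i+f_i(\hat\beta_j)/N$. Then $Q\tilde f_i=Q'f_i$ for $Q'=(1-1/N)Q+\delta_{\hat\beta_j}/N$, so the ratio of suprema in Lemma 1 is at most one. The product in that lemma is at least $1/(eNf_j(\beta_{\gamma_j}))$. Thus

$$\mathbb E_{NT}\,e^{\psi\ell_j(b_j)}\le eNe^R.$$

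By Markov's inequality, a union bound and 1.A, with probability at least $1-e/N$ we have $c\psi\|b_j-U_j\|^2\le R+3\ln N$ for all $j$. Lemma 2 completes the proof. ∎

#### A.4.4 Proof of Lemma 4

Note that $\Phi\le0$, and that taking $Q=\delta_0$ shows $\Phi>-\infty$.

(i) The first inequality is immediate. The $N(0,\Lambda'^{-1})$ density is a location mixture of $N(0,\Lambda^{-1})$ densities. So $m_{Q,\Lambda'}=(\det\Lambda/\det\Lambda')^{1/2}m_{Q',\Lambda}$ for $Q'=Q*N(0,\Lambda'^{-1}-\Lambda^{-1})$. This gives the second inequality.

(ii) For $\delta>0$,

$$\|u'-b\|_\Lambda^2\le(1+\delta)\|u-b\|_\Lambda^2+(1+1/\delta)\|u-u'\|_\Lambda^2.$$

By Jensen's inequality, any coupling $(U,U')$ of $P$ and $P'$ then satisfies

$$\Phi(P',\Lambda)\ge(1+\delta)\Phi(P,\Lambda)-\tfrac12(1+1/\delta)\,\mathbb E\|U-U'\|_\Lambda^2.$$

Convergence weakly and in second moments provides couplings for which the last expectation tends to zero. Apply the bound in both directions and let $\delta\to0$ to get continuity in $P$. By (i), continuity in $\Lambda$ is uniform in $P$.

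(iii) Write $F(Q,\Lambda)=\int\ln m_{Q,\Lambda}\,dP$. Suppose $\Lambda_n\to\Lambda$ and $F(Q_n,\Lambda_n)-\Phi(P,\Lambda_n)\to0$. Along a subsequence, $Q_n$ converges vaguely to a measure $Q$ of mass at most one, and $m_{Q_n,\Lambda_n}\to m_{Q,\Lambda}$ pointwise. Since $\ln m\le0$, Fatou's lemma gives $F(Q,\Lambda)\ge\Phi(P,\Lambda)$. The mass of $Q$ must be one, because otherwise normalizing would increase $F$. So $Q$ is a maximizer.

By strict concavity of the logarithm, two maximizers have the same $m_{Q,\Lambda}$ almost everywhere under $P$, hence on a set of positive Lebesgue measure. These functions are real analytic, so they agree everywhere. Taking Fourier transforms shows that the maximizers coincide. The maximizer $Q_\Lambda$ is therefore unique, and the preceding paragraph shows that it is weakly continuous in $\Lambda$.

The gradient of $F(Q,\cdot)$ is $-\frac12$ times the integral (10), with $Q$ in place of $Q^*$. To justify differentiating under the integral, note that Jensen's inequality gives

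$$\int\|u-b\|_\Lambda^2\frac{e^{-\|u-b\|_\Lambda^2/2}}{m_{Q,\Lambda}(u)}Q(db)\le-2\ln m_{Q,\Lambda}(u)\le C(1+\|u\|^2),$$

uniformly over tight families of $Q$ and compact sets of $\Lambda$. Dominated convergence also shows that this gradient is jointly continuous in $(Q,\Lambda)$. The claim now follows from

$$F(Q_\Lambda,\Lambda')-F(Q_\Lambda,\Lambda)\le\Phi(P,\Lambda')-\Phi(P,\Lambda)\le F(Q_{\Lambda'},\Lambda')-F(Q_{\Lambda'},\Lambda).\qquad∎$$

#### A.4.5 Proof of Lemma 5

Put $\Lambda_l=\psi H_l$. Let $A$ be symmetric, with $(1-\varepsilon)\Lambda_k-A$ positive definite. Define

$$\Lambda_l^-=(1-\varepsilon)\Lambda_l-A\,\mathbf 1\{l=k\},\qquad \Lambda_l^+=(1+\varepsilon)\Lambda_l.$$

For $i\in I_l$, take $\tilde f_i(\beta)=\mathbf 1_{B_l}(\beta)\exp[-\|U_i-b\|_{\Lambda_l^-}^2/2]$. The balls are disjoint, so $\prod_lQ(B_l)^{N_l}\le\prod_l(N_l/N)^{N_l}$. Therefore

$$\sup_Q\prod_iQ\tilde f_i\le\prod_l(N_l/N)^{N_l}e^{N_l\Phi(\hat P_l,\Lambda_l^-)}.$$

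Projecting onto the convex hull of $(U_i)_{i\in I_l}$ in the norm $\|\cdot\|_{H_l}$ does not increase the distance to any of these points. The supremum defining $\Phi(\hat P_l,\Lambda_l^+)$ can thus be restricted to measures on that hull, where (12) applies. Mixing such measures with weights $N_l/N$ gives

$$\sup_Q\prod_iQf_i\ge\prod_l(N_l/N)^{N_l}e^{N_l\Phi(\hat P_l,\Lambda_l^+)}.$$

On $E(\rho)$, (12) shows that the product in Lemma 1 is at least $\exp[N_k\operatorname{tr}(A\widetilde W_k)/2]$. By Lemmas 2 and 4(i), $R$ and the groups $l\ne k$ contribute $o(N)$ to the logarithm of the bound. Hence

$$\frac1{N_k}\ln\mathbb E_{NT}\Big[\mathbf 1_{E(\rho)}e^{N_k\operatorname{tr}(A\widetilde W_k)/2}\Big]\le\Phi(\hat P_k,\Lambda_k^-)-\Phi(\hat P_k,\Lambda_k^+)+o(1).\tag{16}$$

For the first claim, take $A=t\Lambda_k^{1/2}vv^\top\Lambda_k^{1/2}$, with $\|v\|=1$ and $0<t<1$. By Lemma 4(i), the right side of (16) is at most $-\frac12\ln(1-t)+o(1)$. Markov's inequality and Lemma 3 give

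$$v^\top\Lambda_k^{1/2}\widetilde W_k\Lambda_k^{1/2}v\le-\frac{\ln(1-t)}t+t$$

with probability tending to one. The right side tends to one as $t\to0$. Taking $t$ small and $v$ in a sufficiently fine finite net of the sphere proves the claim.

For the second claim, write $\Lambda=\psi_\infty H_k$ and $D=D(P_k,\Lambda)$. Take $A=tM$, with $M$ a fixed symmetric matrix and $t>0$ small. By Lemma 4(ii) and (iii), the right side of (16) converges to

$$\Phi(P_k,\Lambda-tM)-\Phi(P_k,\Lambda)=\tfrac t2\operatorname{tr}(MD)+o(t).$$

For every $\delta>0$, choosing $t$ small and using Markov's inequality gives

$$\Pi_{NT}\big(\operatorname{tr}(M\widetilde W_k)>\operatorname{tr}(MD)+\delta\big)\to0.$$

Apply this to the elements of a basis of the symmetric matrices and to their negatives. ∎
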